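# Between Stochastic and Adversarial, Round by Round: Minimax Regret for Every Noise and Drift Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastically extended adversarial model attaches two numbers to each round: the variance of the gradient and the drift of its mean. The standard regret bounds add up each sequence separately, and are tight for the worst sequences with given totals. We ask for the minimax regret of a *given* pair of sequences, and answer with one explicit formula. For linear losses it is exact up to universal constants. For smooth convex losses with one gradient per round, the same holds once the adversary has a constant budget of unscheduled drift. The formula shows that noise and drift do not add. A noise sequence and a drift sequence that each allow constant regret can together force regret $\sqrt T$, and shifting one sequence against the other by a single round can change the exponent of the regret. Our upper bound matches or improves the cumulative bound on every profile, on some from $\sqrt T$ to a constant. It uses knowledge of the profile, and we show that some such knowledge is necessary.

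## 1 Introduction

Sachs, Hadiji, van Erven and Guzmán (2022) introduced the *stochastically extended adversary* (SEA) to connect stochastic and adversarial online convex optimization. In round $t$, nature draws a loss from a distribution of its choice. Let $\sigma_t^2$ bound the variance of the gradient, and let $\Sigma_t$ bound the change in the expected gradient since the previous round. For $L$-smooth expected losses, gradients bounded by $G$ and a domain of diameter $D$, they prove

$$
\mathbb E[R_T(u)]=O\big(D\|\sigma\|_2+D\|\Sigma\|_2+DG+LD^2\big),\tag{1}
$$

and they construct sequences on which the first two terms cannot be improved.

The bound (1) forgets when the noise and the drift occur. Yet this timing is often known. Batch sizes follow a schedule, accurate measurements are taken periodically, and distributions change on announced dates. We therefore ask:

> What is the minimax regret for a given profile $(\sigma_t,\Sigma_t)_{t\le T}$?

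For adversarial linear losses with gradient bounds $G_t$, the analogous answer is $\Theta(D(\sum_tG_t^2)^{1/2})$ for every sequence (Abernethy et al., 2008). One might thus expect (1) to be tight on every profile. Failing that, one might expect the answer to be a stochastic term plus an adversarial term. Both expectations are false.

**Main Contribution.** We let the adversary exceed the bounds $\Sigma_t$ by a total of $V\ge0$, at times of its choosing. This budget can pay for the initial gradient, an unannounced switch or corruptions. Theorems 5 and 6 show that, for every profile, the minimax regret $\mathcal R$ satisfies

$$
\frac{D}{320}\,W(V)\le\mathcal R\le20\,D\,W(V+LD),\qquad W(V)=V+\omega(V)+Q.\tag{2}
$$

The *hidden mass* $\omega$ is the largest total mean gradient that the drift can conceal under the noise until the game ends. The *tracking cost* $Q$ accounts for changes that are detected, but late. The first is the value of a convex program, and the second comes from a scalar recursion.

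Since $W(V+LD)\le(1+LD/V)W(V)$, the two sides of (2) agree up to a universal constant when $V\ge LD$. This includes linear losses with any $V\ge0$. For any fixed $L$, $D$ and $V>0$, (2) determines the dependence on the horizon and on the whole profile, with no logarithmic gap.

**Noise and drift do not add.** Take $D=L=V=1$, and suppose that gradients are exact in even rounds. Corollary 8 gives the following rates.

| noise in odd rounds | drift per round | bound (1) | minimax regret |
|---|---|---|---|
| $1$ | $0$ | $\sqrt T$ | $\Theta(1)$ |
| $0$ | $T^{-1/2}$ | $1$ | $\Theta(1)$ |
| $1$ | $T^{-1/2}$ | $\sqrt T$ | $\Theta(\sqrt T)$ |
| $1$ | $T^{-a}$, $\frac12\le a\le1$ | $\sqrt T$ | $\Theta(T^{1-a})$ |

An intermediate problem can therefore be polynomially harder than the sum of its stochastic and adversarial parts.

**Timing matters.** Suppose the distribution switches every $k$ rounds and one gradient per period is exact. Moving that gradient from just after the switch to just before it can multiply the regret by order $k$, although all cumulative and maximal parameters stay the same (Corollary 9).

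### 1.1 Related work

The closest results are (1), its development in Sachs et al. (2023), and the analysis of Chen et al. (2024), who need convexity only in expectation. Later work treats generalized smoothness (Xie et al., 2024), unknown curvature (Zhao et al., 2025), unknown parameters and unbounded domains (Wang et al., 2025; Zhao et al., 2026), and interval regret (Xie et al., 2026). For convex losses, these bounds use sums of the variances and variations, over the horizon or over an interval. They give no better than $\sqrt T$ in the first row of the table. Unlike ours, these algorithms are not given the profile.

For a fixed objective, Song et al. (2015) and Zhang et al. (2022) show that noisy gradients should receive less weight. Under drift, reweighting introduces a bias, and $\omega$ is the value of this trade-off. Besbes et al. (2015) and Cutler et al. (2023) combine drift with a uniform noise bound, and compete with a moving optimum.

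Several of our tools are borrowed. Optimistic updates come from Chiang et al. (2012) and Rakhlin and Sridharan (2013). Cancelling smoothness errors with negative stability terms follows Nemirovski (2004) and Sachs et al. (2022). Flaspohler et al. (2021) use a hint to stand in for outstanding gradients. The quantity $\omega$ is a modulus of continuity from the theory of estimating linear functionals, and Lemma 4 is an instance of the bias–variance duality in that theory (Donoho, 1994). Our filter is a worst-case variant of Kalman's (1960), and the lower bound uses the hypercube method of Assouad (1983). What is new, to our knowledge, is the characterization (2), together with the algorithm and the hard instances that establish it.

**Outline.** Section 2 defines the model and the two quantities. Section 3 states the regret bounds, Section 4 evaluates them on examples, and Section 5 lists open questions. Proofs are in the appendices.

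## 2 Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $D$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

### 2.1 Stochastically Extended Adversaries with a Profile

In round $t$ the learner picks $x_t\in\mathcal X$. The SEA, knowing $x_t$ and the past, picks a distribution $\mathcal D_t$. Then $\xi_t\sim\mathcal D_t$ is drawn, and the learner pays $f(x_t,\xi_t)$ and observes $g_t=\nabla f(x_t,\xi_t)$. Put $F^t=\mathbb E_{\xi\sim\mathcal D_t}f(\cdot,\xi)$ and $F^0=0$. For a deterministic $u\in\mathcal X$, the expected regret is

$$
\mathbb E[R_T(u)]=\mathbb E\sum_{t=1}^T\big(F^t(x_t)-F^t(u)\big).
$$

As is standard in this model, the comparator does not depend on the realized noise.

**Definition 1 (Profile).** A profile is a pair of deterministic sequences $\sigma,\Sigma\in[0,\infty)^T$.

**Definition 2 (Hidden Mass).** For $V\ge0$, and with $m_0=0$,

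$$
\omega(V)=\max\Big\{\sum_{t=1}^Tm_t:\ m\in[0,\infty)^T,\ \ \sum_{t=1}^T\frac{m_t^2}{\sigma_t^2}\le1,\ \ \sum_{t=1}^T\big(|m_t-m_{t-1}|-\Sigma_t\big)_+\le V\Big\}.
$$

The first constraint makes the mean sequences $m$ and $-m$ hard to tell apart. The second says that the adversary can afford both.

**Definition 3 (Tracking Cost).** Let

$$
p_1=\Sigma_1,\qquad \rho_t=\frac{\sigma_t}{\sqrt{\sigma_t^2+p_t^2}},\qquad p_{t+1}=\rho_tp_t+\Sigma_{t+1}.
$$

Write $\gamma_t=1-\rho_t^2$, and $\rho_{s:t}=\prod_{r=s}^{t-1}\rho_r$ for $s\le t$. The tracking cost is

$$
Q=\Big(\sum_tp_t^2+2\sum_{s<t}\rho_{s:t}\,p_sp_t\Big)^{1/2}.
$$

Informally, $p_t$ is the uncertainty about the mean gradient before round $t$, and $\rho_t$ is the fraction of it that survives the observation. We set $W(V)=V+\omega(V)+Q$.

The algorithm uses a dual description of $\omega$. For weights $w\in[0,\infty)^T$, define the *backlog* $B_t=\sum_{s=t}^T(w_s-1)$. Then $B_{T+1}=0$ and $B_{t+1}=B_t+1-w_t$.

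**Lemma 4.** We have $\omega(V)=\inf_{w\ge0}C_V(w)$, where

$$
C_V(w)=\Big(\sum_tw_t^2\sigma_t^2\Big)^{1/2}+\sum_t\Sigma_t|B_t|+V\max_t|B_t|.
$$

In particular, $W(cV)\le cW(V)$ for all $c\ge1$.

### 2.2 Assumptions

Let $\mathcal G_t$ be the $\sigma$-algebra generated by the game up to and including the choice of $\mathcal D_t$. We assume the following almost surely, for every $t$.

- **(A1)** $F^t$ is convex and $L$-smooth on $\mathcal X$.
- **(A2)** For all $x\in\mathcal X$, the gradient $\nabla f(x,\xi)$ has mean $\nabla F^t(x)$ under $\mathcal D_t$, and $\mathbb E_{\xi\sim\mathcal D_t}\|\nabla f(x,\xi)-\nabla F^t(x)\|^2\le\sigma_t^2$.
- **(A3)** $\sup_{x\in\mathcal X}\|\nabla F^t(x)-\nabla F^{t-1}(x)\|\le\Sigma_t+v_t$, where $v_t\ge0$ is $\mathcal G_t$-measurable and $\sum_tv_t\le V$.

The learner knows $\mathcal X$, the profile, $V$ and $L$, but not the $v_t$. The minimax regret is

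$$
\mathcal R=\sup_{\mathcal X}\ \inf_{\text{learner}}\ \sup_{\text{SEA},\,u}\ \mathbb E[R_T(u)],
$$

where $\mathcal X$ ranges over domains of diameter at most $D$ in any dimension.

## 3 Algorithms and Regret Bounds

### 3.1 Convex Smooth Functions

We run optimistic follow-the-regularized-leader on reweighted gradients. Fix weights $w\ge0$, and put $K=\max\{1,\lceil\max_t|B_t|\rceil\}$ and $H=4K$.

*Blocks.* Partition $\{1,\dots,T\}$ greedily into blocks $J_j=\{s_j,\dots,e_j\}$, for $j=1,\dots,N$. A block that starts at $s$ ends at the first $e\ge s$ such that

$$
\rho_{s:e+1}\le\tfrac12,\qquad\text{or}\qquad e-s+1=H,\qquad\text{or}\qquad e=T.\tag{3}
$$

A block other than the last is *informative* if $\rho_{s:e+1}\le\frac12$, and *capped* otherwise. A capped block $J$ has length $H$, so its total weight is $w(J)=H+B_s-B_{e+1}\ge2K$. The partition is deterministic.

*Hints.* Let $M_1=0$ and

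$$
M_{t+1}=\begin{cases}\dfrac1{w(J)}\displaystyle\sum_{r\in J}w_rg_r&\text{if $t$ is the last round of a capped block $J$,}\\[3mm] M_t+\gamma_t(g_t-M_t)&\text{otherwise.}\end{cases}
$$

*Decisions.* Fix $z_0\in\mathcal X$. Throughout block $J_j$, play

$$
z_j\in\arg\min_{x\in\mathcal X}\Big\{\langle\theta_j,x\rangle+\frac\lambda2\|x-z_0\|^2\Big\},\qquad \theta_j=\sum_{t<s_j}w_tg_t+\big(B_{s_j}+|J_j|\big)M_{s_j}.\tag{4}
$$

The hint covers both the coming block and the current backlog.

**Theorem 5.** Assume (A1)–(A3), and let $w\ge0$. Put

$$
n=\Big(\sum_tw_t^2\sigma_t^2\Big)^{1/2},\qquad b=\sum_t\Sigma_t|B_t|,\qquad A=9n+5b+15Q+19KV.
$$

With $\lambda=39KL+A/D$, algorithm (4) satisfies, for every $u\in\mathcal X$,

$$
\mathbb E[R_T(u)]\le20D\big(C_{V+LD}(w)+Q+V+LD\big).
$$

Consequently, $\mathcal R\le20D\,W(V+LD)$.

The proof is in Appendix B.1. Optimizing the weights is a second-order cone program of size $O(T)$, solved once before the game.

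The two stopping rules in (3) serve different purposes. The analysis pays for the error in $\theta_j$ each time the decision changes. The first rule waits until the old uncertainty has halved, so each error is paid for only a constant number of times. The second rule limits the memory of the hint, so unscheduled drift and the learner's own movement are soon forgotten. As a result, smoothness costs no more than an extra drift budget of $LD$.

### 3.2 Lower Bound

**Theorem 6.** For every profile and all $V,L\ge0$, we have $\mathcal R\ge D\,W(V)/320$. The bound holds for an oblivious SEA with fully observed linear losses, on a box of dimension at most $T$, and with $\|g_t-\nabla F^t\|\le\sigma_t$ almost surely.

The proof is in Appendix B.2. The terms $V$ and $\omega(V)$ need only one dimension. For $Q$, we hide one random sign for each halving of the uncertainty. These signals overlap in time and compete for the same noise and drift. Geometric shares of both turn out to be enough to hide all of them at once.

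## 4 Implications

The proofs for this section are in Appendix C. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 4.1 Recovering the Cumulative Bound

**Corollary 7.** For every profile,

$$
\|\Sigma\|_2+V\le W(V)\le8\|\sigma\|_2+3\|\Sigma\|_2+V.
$$

If $(\sigma_t)$ is monotone and $V\ge2\max_t\sigma_t$, then $W(V)\ge\|\sigma\|_2+\|\Sigma\|_2+V$.

Thus Theorem 5 is never worse, up to a constant, than the worst case of (1) under (A1)–(A3). The drift term of (1) is necessary on every profile. Its noise term is necessary for monotone noise levels, but can be far too large when accurate and noisy rounds are interleaved.

### 4.2 Distribution Shift with Periodic Exact Gradients

**Corollary 8.** Let $k\ge2$ divide $T$. Let $\Sigma_t=\Sigma_\star$ for all $t$. Let $\sigma_t=0$ when $k$ divides $t$, and $\sigma_t=\sigma_\star$ otherwise. Then

$$
D\Phi\lesssim\mathcal R\lesssim D\Phi+kD(V+LD)\tag{5}
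$$

holds with

$$
\Phi=\Sigma_\star\sqrt T+\min\{\sigma_\star\sqrt T,\ k\Sigma_\star T\}.
$$

The case $k=2$ gives the table in the introduction. A learner who ignores the noisy rounds lets the adversary hide a bias of order $k\Sigma_\star$ in them, and this bias accumulates linearly. So exact gradients improve the leading term only if the drift between two of them is below $\sigma_\star/\sqrt T$.

### 4.3 Scheduled Distribution Switches

**Corollary 9.** Let $T=ck$ with integers $c\ge1$ and $k\ge2$. Let $\Sigma_t=\Sigma_\star>0$ in the first round of each period of length $k$, and $\Sigma_t=0$ otherwise. Let $\sigma_t=0$ in one round per period, and $\sigma_t=\sigma_\star>0$ otherwise. Then (5) holds with

$$
\Phi=\begin{cases}\sqrt c\,\Sigma_\star&\text{if the exact round is first in each period,}\\ \sqrt c\,\big(\Sigma_\star+\min\{k\Sigma_\star,\sqrt k\,\sigma_\star\}\big)&\text{if it is last in each period.}\end{cases}
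$$

For example, take $D=L=V=\sigma_\star=1$, $k=T^{1/4}$ and $\Sigma_\star=k^{-1/2}$. The minimax regret is $\Theta(T^{1/4})$ in the first case and $\Theta(\sqrt T)$ in the second. The two noise sequences differ by a cyclic shift of one round.

In the second case $Q$ dominates $\omega$, whereas in the third row of the table $\omega$ dominates $Q$. Neither term can be dropped from $W$.

### 4.4 The Profile Cannot Be Learned from the Losses

**Proposition 10.** Let $D=V=1$ and $L=0$, and let $8$ divide $T$. There are two profiles with the same sequence $\sigma$, each with $\mathcal R=O(1)$, such that the following holds. Every learner on $[-\frac12,\frac12]$ that is not told which profile applies has expected regret at least $\sqrt T/112$ against some SEA obeying one of them.

## 5 Conclusion and future work

The minimax regret of a profile is governed by what the adversary can hide for good and by what it can hide for a while. Both depend on how noise and drift are aligned in time.

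Three questions remain. When $V\ll LD$, the two sides of (2) can be far apart, and we have not determined the exact dependence on $L$. Our weights use the whole profile in advance, and Proposition 10 leaves open whether it suffices to be told $(\sigma_t,\Sigma_t)$ in round $t$. Finally, we have not treated strongly convex losses.

## A Proofs of Section 2

**Proof of Lemma 4.** Let $\mathcal M$ be the set of $m\in\mathbb R^T$ with $\sum_t(|m_t-m_{t-1}|-\Sigma_t)_+\le V$. The increments of such sequences range over the Minkowski sum of the box $\prod_t[-\Sigma_t,\Sigma_t]$ and the $\ell_1$ ball of radius $V$. In particular, $\mathcal M$ is compact and convex. Since $\sum_t(w_t-1)m_t=\sum_tB_t(m_t-m_{t-1})$, we have

$$
C_V(w)=\max_{m\in\mathcal M,\ \|y\|_2\le1}\Big\{\sum_tm_t+\sum_tw_t(\sigma_ty_t-m_t)\Big\}.
$$

The expression is affine in $w$ and in $(m,y)$, and the maximum is over a compact convex set. The minimax theorem gives

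$$
\inf_{w\ge0}C_V(w)=\max\Big\{\sum_tm_t:\ m\in\mathcal M,\ \|y\|_2\le1,\ m_t\le\sigma_ty_t\text{ for all }t\Big\}.
$$

Replacing each $(m_t,y_t)$ by $((m_t)_+,|y_t|)$ preserves the constraints and does not decrease the objective. So the right side equals $\omega(V)$. The last claim follows from $C_{cV}(w)\le cC_V(w)$. ∎

## B Proofs of Section 3

Definition 3 gives the following identities, also when $\sigma_t=0$:

$$
\rho_t^2p_t^2=\gamma_t\sigma_t^2,\qquad \rho_t^4p_t^2+\gamma_t^2\sigma_t^2=\rho_t^2p_t^2.\tag{6}
$$

Consider a block $\{s,\dots,e\}$ of the partition (3), for any $H\in\mathbb N\cup\{\infty\}$. For $s\le r\le t\le e$,

$$
\rho_{r:t}>\tfrac12\qquad\text{and}\qquad p_s+\sum_{i=s+1}^t\Sigma_i\le2p_t.\tag{7}
$$

The first inequality holds because the block did not end earlier. The second follows from the first, since $p_t=\rho_{s:t}p_s+\sum_{i=s+1}^t\rho_{i:t}\Sigma_i$. If the block is capped, then (7) also holds for $t=e+1$.

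**Lemma 11.** Let $P_j=\sum_{t\in J_j}p_t$. Then $\|P\|_2\le\sqrt2\,Q$ for every $H$. If $H=\infty$, then also

$$
Q\le\sqrt5\,\|P\|_2\qquad\text{and}\qquad\sum_{j:\,e_j\ge t}\rho_{t:e_j}\le3\quad\text{for every }t.
$$

**Proof.** By (7), the terms of $Q^2$ with both indices in $J_j$ sum to at least $P_j^2/2$. This proves the first claim.

If $H=\infty$, every block but the last is informative. Hence $\rho_{s:t}\le2^{-(j-i-1)}$ for $s\in J_i$ and $t\in J_j$ with $i<j$. Summing this geometric series gives the third claim. By Cauchy–Schwarz, it also gives

$$
Q^2\le\sum_jP_j^2+2\sum_{l\ge1}2^{-(l-1)}\sum_iP_iP_{i+l}\le5\|P\|_2^2.\qquad∎
$$

### B.1 Proof of Theorem 5

Write $\mu_t=\nabla F^t(x_t)$, $\mu_0=0$ and $\nu_t=g_t-\mu_t$. By (A2), $\mathbb E[\nu_t\mid\mathcal G_t]=0$ and $\mathbb E[\|\nu_t\|^2\mid\mathcal G_t]\le\sigma_t^2$.

For a sequence $X=(X_j)_{j\le N}$ of random vectors or scalars, let $\|X\|_\ast=(\mathbb E\sum_j\|X_j\|^2)^{1/2}$. This is a norm. Set

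$$
x_0=x_1,\qquad x_{T+1}=z_{N+1}=u,\qquad \delta_j=\|z_j-z_{j+1}\|\quad(1\le j\le N),\qquad S=\|\delta\|_\ast.
$$

**Step 1: reduction to one error vector per block.** Let $\Delta_t(x)=F^t(x)-F^t(u)$. Using $1-w_t=B_{t+1}-B_t$, $B_{T+1}=0$ and $\Delta_0=0$, we get

$$
\sum_t\Delta_t(x_t)=\sum_tw_t\Delta_t(x_t)+\sum_tB_{t+1}\big(\Delta_t(x_t)-\Delta_t(x_{t+1})\big)+\sum_tB_t\big(\Delta_{t-1}(x_t)-\Delta_t(x_t)\big).
$$

By convexity, unbiasedness and $w_t\ge0$, the first sum on the right has expectation at most

$$
\mathbb E\sum_tw_t\langle g_t,x_t-u\rangle=\mathbb E\sum_j\Big\langle\sum_{t\le e_j}w_tg_t,\ z_j-z_{j+1}\Big\rangle.
$$

In the second sum, only the terms $t=e_j$ can be nonzero. By smoothness, each is at most

$$
B_{e_j+1}\langle\mu_{e_j},z_j-z_{j+1}\rangle+\tfrac{KL}2\delta_j^2.
$$

By (A3), the third sum is at most $D\sum_t|B_t|(\Sigma_t+v_t)\le D(b+KV)$.

Define

$$
a_j=\sum_{t\in J_j}w_tg_t+B_{e_j+1}\mu_{e_j}-\big(B_{s_j}+|J_j|\big)M_{s_j}.
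$$

The two inner products above add up to $\langle\theta_j+a_j,z_j-z_{j+1}\rangle$. Since $z_j$ minimizes a $\lambda$-strongly convex function,

$$
\langle\theta_j,z_j-z_{j+1}\rangle\le\frac\lambda2\big(\|z_{j+1}-z_0\|^2-\|z_j-z_0\|^2-\delta_j^2\big).
$$

Summing over $j$ and applying Cauchy–Schwarz yields

$$
\mathbb E[R_T(u)]\le D(b+KV)+\frac{\lambda D^2}2+\|a\|_\ast S-\frac{\lambda-KL}2S^2.\tag{8}
$$

**Step 2: decomposing the error vector.** For $t\in J_j$, put

$$
c_t=B_{e_j+1}+\sum_{r=t}^{e_j}w_r=B_t+e_j-t+1.
$$

Then $|c_t|\le5K$. Let $Z_j=\sum_{t\in J_j}w_t\nu_t$. Martingale differences are orthogonal, so $\|Z\|_\ast\le n$. Summation by parts gives

$$
a_j=Z_j+c_{s_j}(\mu_{s_j}-M_{s_j})+\sum_{t=s_j+1}^{e_j}c_t(\mu_t-\mu_{t-1}).\tag{9}
$$

By (A1) and (A3), we can write $\mu_t-\mu_{t-1}=\alpha_t+\alpha_t'$, where both terms are $\mathcal G_t$-measurable and

$$
\|\alpha_t\|\le\Sigma_t,\qquad\|\alpha_t'\|\le v_t+L\|x_t-x_{t-1}\|.
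$$

Put $U_j=\sum_{t\in J_j}\|\alpha'_t\|$. The decision changes only at the start of a block, so $\|U\|_\ast\le V+LS$.

**Step 3: the error of the hint.** We split $\mu_t-M_t=\eta_t+\zeta_t$ recursively, starting from $\eta_1=\alpha_1$ and $\zeta_1=\alpha_1'$. If $t$ does not end a capped block, set

$$
\eta_{t+1}=\rho_t^2\eta_t-\gamma_t\nu_t+\alpha_{t+1},\qquad\zeta_{t+1}=\rho_t^2\zeta_t+\alpha_{t+1}'.
$$

If $t$ ends a capped block $J_j$, then

$$
\mu_{t+1}-M_{t+1}=\sum_{r\in J_j}\frac{w_r}{w(J_j)}\sum_{i=r+1}^{t+1}(\alpha_i+\alpha_i')-\frac{Z_j}{w(J_j)}.
$$

In this case let $\eta_{t+1}$ collect the terms with $\alpha_i$, and let $\zeta_{t+1}$ be the rest.

We claim that

$$
(\mathbb E\|\eta_t\|^2)^{1/2}\le2p_t\qquad\text{for all }t.\tag{10}
$$

This is clear for $t=1$. After a capped block it follows from (7). At any other step, $\eta_t$ is $\mathcal G_t$-measurable and hence orthogonal to $\nu_t$. By induction and (6),

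$$
(\mathbb E\|\eta_{t+1}\|^2)^{1/2}\le\big(4\rho_t^4p_t^2+\gamma_t^2\sigma_t^2\big)^{1/2}+\Sigma_{t+1}\le2\rho_tp_t+\Sigma_{t+1}\le2p_{t+1}.
$$

Now let $\bar\zeta_j=\zeta_{s_j}$. An informative block multiplies $\bar\zeta_j$ by $\rho_{s_j:e_j+1}^2\le\frac14$. A capped block discards $\bar\zeta_j$ and has $w(J_j)\ge2K$. In both cases,

$$
\|\bar\zeta_{j+1}\|\le\tfrac14\|\bar\zeta_j\|+U_j+U_{j+1}+\frac{\|Z_j\|}{2K}.
$$

Also $\|\bar\zeta_1\|\le U_1$. Taking the norm $\|\cdot\|_\ast$ and rearranging gives

$$
\|\bar\zeta\|_\ast\le\frac83(V+LS)+\frac{2n}{3K}.\tag{11}
$$

**Step 4: backlog times uncertainty.** Let $\beta_j=|B_{s_j}|p_{s_j}$. We have $B_{t+1}p_{t+1}=\rho_tp_t(B_t+1-w_t)+B_{t+1}\Sigma_{t+1}$. Together with (6), this gives

$$
|B_{t+1}|p_{t+1}\le\rho_t|B_t|p_t+p_t+w_t\sigma_t\sqrt{\gamma_t}+|B_{t+1}|\Sigma_{t+1}.
$$

We unroll this inequality over $J_j$, for $j<N$. The sum $\sum_{t\in J_j}\gamma_t\rho_{t+1:e_j+1}^2$ telescopes and is at most $1$. By Cauchy–Schwarz,

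$$
\beta_{j+1}\le\rho_{s_j:e_j+1}\,\beta_j+P_j+\Big(\sum_{t\in J_j}w_t^2\sigma_t^2\Big)^{1/2}+\sum_{t=s_j+1}^{e_j+1}|B_t|\Sigma_t.
$$

If $J_j$ is informative, the first term is at most $\beta_j/2$. If $J_j$ is capped, then (7) gives $4Kp_{s_j}\le2P_j$, so the first term is at most $P_j/2$. In either case it is at most $(\beta_j+P_j)/2$.

Finally, $\beta_1=|B_1|\Sigma_1$. This term and the last sums in the display add up to at most $b$. Taking $\ell_2$ norms and rearranging gives

$$
\|\beta\|_2\le3\|P\|_2+2n+2b.\tag{12}
$$

**Step 5: conclusion.** By (10) and (7), the terms of (9) that involve $\eta$ or $\alpha$ have root mean square at most

$$
2|c_{s_j}|p_{s_j}+\sum_{t=s_j+1}^{e_j}|c_t|\Sigma_t\le2\beta_j+\sum_{t\in J_j}|B_t|\Sigma_t+2\sum_{t\in J_j}\Big(p_{s_j}+\sum_{i=s_j+1}^t\Sigma_i\Big)\le2\beta_j+\sum_{t\in J_j}|B_t|\Sigma_t+4P_j.
$$

The terms that involve $\zeta$ or $\alpha'$ have norm at most $5K(\|\bar\zeta_j\|+U_j)$. Combining (11), (12) and Lemma 11, we obtain

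$$
\begin{aligned}
\|a\|_\ast&\le n+2\|\beta\|_2+b+4\|P\|_2+5K\big(\|\bar\zeta\|_\ast+\|U\|_\ast\big)\\
&\le\tfrac{25}3n+5b+10\|P\|_2+\tfrac{55}3K(V+LS)\ \le\ A+19KLS.
\end{aligned}
$$

Substitute this and $\lambda=39KL+A/D$ into (8). The terms in $KLS^2$ cancel, leaving

$$
\mathbb E[R_T(u)]\le D(b+KV)+\frac{39}2KLD^2+\frac{AD}2+AS-\frac{AS^2}{2D}.
$$

The last two terms sum to at most $AD/2$. Therefore

$$
\mathbb E[R_T(u)]\le20D\big(n+b+Q+K(V+LD)\big).
$$

The first claim follows from $K\le1+\max_t|B_t|$. The second follows by taking the infimum over $w$ and applying Lemma 4. ∎

### B.2 Proof of Theorem 6

All our instances have the following form. The domain is $\mathcal X=\prod_j[-h_j,h_j]$, and $f(x,\xi)=\langle\xi,x\rangle$. Coordinate $j$ of $\xi_t$ is

$$
\varepsilon_jm_t^j+\tau_t^jY_t^j.
$$

Here $m_t^j,\tau_t^j\ge0$ are deterministic. The $\varepsilon_j$ are uniform signs, drawn before the game. The $Y_t^j$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. All these variables are independent. The comparator is $u_j=-\varepsilon_jh_j$.

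We bound the regret on average over the signs. The bound then holds for some fixed signs, that is, for an oblivious SEA and a deterministic comparator.

**Lemma 12.** The expected regret in coordinate $j$ and round $t$ is nonnegative. If $\sum_{r<t}(m_r^j/\tau_r^j)^2\le1/40$, it is at least $h_jm_t^j/2$.

**Proof.** The regret in question equals $m_t^j(h_j+\mathbb E[\varepsilon_jx_{t,j}])$, which is nonnegative. The other coordinates and the learner's randomness are independent of coordinate $j$. Hence $\mathbb E[\varepsilon_jx_{t,j}]\ge-h_j\,\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the laws of the first $t-1$ observations of coordinate $j$ under $\varepsilon_j=\pm1$.

The square root of the noise density is $\phi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$. It is absolutely continuous, with $\int(\phi')^2=\pi^2/4$. So $\int(\phi(y+\kappa)-\phi(y))^2dy\le\pi^2\kappa^2/4$ for every $\kappa$. The shift in round $r$ is $\kappa=2m_r^j/\tau_r^j$. Squared Hellinger distance, normalized as $\int(\sqrt q-\sqrt{q'})^2$, is subadditive over products and dominates $\mathrm{TV}^2$. Therefore $\mathrm{TV}^2\le\pi^2/40<1/4$. ∎

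We now treat the three terms of $W(V)$.

**Case $V$.** Use one coordinate, with $h=D/2$, $m_t=V$ and $\tau_t=0$. This satisfies (A3) with $v_1=V$. Lemma 12, applied to the first round, gives $\mathcal R\ge DV/4$.

**Case $\omega$.** Use one coordinate, with $h=D/2$ and $\tau_t=\sigma_t$. Let $m$ be one seventh of a maximizer in Definition 2. Then (A1)–(A3) hold, and Lemma 12 applies in every round. Hence $\mathcal R\ge D\,\omega(V)/28$.

**Case $Q$.** We may assume $Q>0$. Take the partition (3) with $H=\infty$, and use one coordinate per block. Let $h_j=DP_j/(2\|P\|_2)$, so that $\mathcal X$ has diameter $D$. Set

$$
m_t^j=\frac1{16}\begin{cases}p_t\,\rho_{t:e_j}&t\le e_j,\\ p_{e_j}&t>e_j,\end{cases}\qquad\qquad(\tau_t^j)^2=\begin{cases}\sigma_t^2\,\rho_{t+1:e_j}/3&t<e_j,\\0&t\ge e_j.\end{cases}
$$

*Drift.* For $t\le e_j$, the recursion for $p_t$ gives $m_t^j-m_{t-1}^j=\Sigma_t\rho_{t:e_j}/16$, where $m_0^j=0$. For $t>e_j$ the increment is zero. By Lemma 11, the vector of increments has norm at most $3\Sigma_t/16$. So (A3) holds with $v_t=0$.

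*Noise.* Lemma 11 gives $\sum_j(\tau_t^j)^2\le\sigma_t^2$. The noise therefore has norm at most $\sigma_t$ almost surely.

*Information.* For $t<e_j$, identity (6) gives

$$
(m_t^j)^2=\frac{\gamma_t\sigma_t^2\,\rho_{t+1:e_j}^2}{256}=\frac3{256}\,\gamma_t\,\rho_{t+1:e_j}\,(\tau_t^j)^2.
$$

Since $\gamma_t\le2(1-\rho_t)$, the resulting sum telescopes:

$$
\sum_{t<e_j}\Big(\frac{m_t^j}{\tau_t^j}\Big)^2\le\frac6{256}\sum_{t<e_j}\big(\rho_{t+1:e_j}-\rho_{t:e_j}\big)\le\frac6{256}<\frac1{40}.
$$

*Regret.* Lemma 12 thus applies to coordinate $j$ in every round $t\in J_j$. In these rounds $m_t^j\ge p_t/32$, by (7). All other contributions are nonnegative. Using Lemma 11 once more,

$$
\mathcal R\ge\sum_j\frac{h_jP_j}{64}=\frac{D\|P\|_2}{128}\ge\frac{DQ}{128\sqrt5}.
$$

Together, the three cases give $D\,W(V)\le(4+28+128\sqrt5)\,\mathcal R\le320\,\mathcal R$. ∎

## C Missing Proofs of Section 4

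**Proof of Corollary 7.** Since $p_t\ge\Sigma_t$, we have $Q\ge\|\Sigma\|_2$. By Cauchy–Schwarz, $\omega(V)\le\|\sigma\|_2$.

To bound $Q$ from above, take $H=\infty$ and consider a block $J_j=\{s,\dots,e\}$. By (7),

$$
\sum_{t=s}^{e-1}\frac{p_t^2}{\sigma_t^2}=\sum_{t=s}^{e-1}(\rho_t^{-2}-1)\le\rho_{s:e}^{-2}-1\le3.
$$

By (6), $p_e\le\sigma_{e-1}+\Sigma_e$, where $\sigma_0=0$. Hence $P_j\le(3\sum_{t\in J_j}\sigma_t^2)^{1/2}+\sigma_{e-1}+\Sigma_e$. Lemma 11 now yields

$$
Q\le\sqrt5\,\big(3\|\sigma\|_2+\|\Sigma\|_2\big),\tag{13}
$$

which proves the upper bound on $W(V)$.

If $(\sigma_t)$ is monotone, the sequence $m_t=\sigma_t^2/\|\sigma\|_2$ has total variation at most $2\max_t\sigma_t$, including its first step from $m_0=0$. It is therefore feasible in Definition 2, and $\omega(V)=\|\sigma\|_2$. ∎

**Proof of Corollary 8.** For the lower bound, $Q\ge\Sigma_\star\sqrt T$. The sequence

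$$
m_t=\min\Big\{\Sigma_\star,\frac{2\sigma_\star}{k\sqrt T}\Big\}\,\mathrm{dist}(t,k\mathbb Z)
$$

is feasible for $\omega(0)$. The distances sum to $\lfloor k^2/4\rfloor\ge k^2/5$ in each period. So $\omega(V)\ge\frac15\min\{k\Sigma_\star T,\sigma_\star\sqrt T\}$.

For the upper bound, apply Lemma 4 with $w\equiv1$ and with $w_t=k\mathbf 1\{k\text{ divides }t\}$. For every $V'\ge0$, this gives

$$
\omega(V')\le\min\{\sigma_\star\sqrt T,k\Sigma_\star T\}+kV'.
$$

Since $\rho_t=0$ at the end of each period, we have $p_t\le k\Sigma_\star$, and the terms of $Q^2$ that link different periods vanish. Thus $Q\le k^2\Sigma_\star\sqrt{T/k}\le k\Sigma_\star T$. Together with (13), this shows $Q\lesssim\Phi$. Theorems 5 and 6 finish the proof. ∎

**Proof of Corollary 9.** Put weight $k$ on each exact round and $0$ elsewhere. Then $|B_t|<k$ for all $t$, and $B_t=0$ whenever $\Sigma_t>0$. Hence $\omega(V')\le kV'$ for every $V'\ge0$. It remains to show that $Q\asymp\Phi$.

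If the exact round comes first, then $p_t=\Sigma_\star$ and $\rho_t=0$ in that round, and $p_t=0$ in all other rounds. So $Q=\sqrt c\,\Sigma_\star$.

If it comes last, the terms that link different periods vanish. At position $l$ of a period, $p_l^{-2}=\Sigma_\star^{-2}+(l-1)\sigma_\star^{-2}$, and $\rho_{i:l}\,p_i=p_l$ for $i\le l$. Therefore

$$
\frac{Q^2}c=\sum_{l=1}^k(2l-1)p_l^2\asymp\Sigma_\star^2+\sum_{l=2}^k\min\{l\Sigma_\star^2,\sigma_\star^2\}\asymp\Sigma_\star^2+\min\{k^2\Sigma_\star^2,k\sigma_\star^2\}.\qquad∎
$$

**Proof of Proposition 10.** All congruences are modulo $8$. Let $\sigma_t=0$ for $t\equiv1,2$, and $\sigma_t=1$ otherwise. Define

$$
\Sigma_t^+=T^{-1/2}\,\mathbf 1\{t\equiv1,2\},\qquad\Sigma_t^-=T^{-1/2}\,\mathbf 1\{t\equiv2,3\}.
$$

In both profiles $p_t\le2T^{-1/2}$, and $\rho_{s:t}=0$ for $t-s\ge8$. So $Q=O(1)$. Each run of six noisy rounds, except possibly the last, is joined to an adjacent exact round by steps with no scheduled drift. A feasible $m$ vanishes in exact rounds, so $\omega(V)\le6V+\sqrt6$. By Theorem 5, both profiles have $\mathcal R=O(1)$.

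Now let $\kappa=1/(7\sqrt T)$, and draw a uniform sign $\varepsilon$. Use linear losses whose means in each period are

$$
(-\kappa,\ \kappa,\ \varepsilon\kappa,\ \dots,\ \varepsilon\kappa),
$$

with noise $\sigma_tY_t$ as in Appendix B.2. This SEA obeys the profile $(\sigma,\Sigma^\varepsilon)$, with $v_1=\kappa\le V$. Take $u=-\varepsilon/2$.

The two exact rounds of a period carry no information about $\varepsilon$, and together contribute at least $-\kappa$ to the regret. By Lemma 12, applied to the noisy rounds, each of the other six contributes at least $\kappa/4$. The regret averaged over $\varepsilon$ is therefore at least $(T/8)(\kappa/2)=\sqrt T/112$. ∎
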